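# A Minimax Perspective on Learning from Noisy Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Many kernels cannot be computed exactly and must be estimated by sampling. Quantum kernels are a prominent example. Several algorithms learn from such noisy evaluations, but the number of evaluations that learning requires has remained unknown. We determine this number for kernel regression and for support vector machines (SVMs). For regression with source exponent $r$ and capacity exponent $s$, we show that $n$ examples, $S$ evaluations for training and $b$ evaluations per prediction suffice for the excess risk
$$n^{-\frac{2r}{2r+s}}+(S+b)^{-\frac{2r}{2r+s+2}}+b^{-r}.$$
Our algorithm uses repeated self-distillation to remove label noise from the coefficients of the predictor. A lower bound for all adaptive learners matches this rate up to constants when $b\log(2n)\le S$, and up to a logarithmic factor otherwise. For SVMs with regularization $\lambda$, we show that objective error $\varepsilon$ takes $\Theta\big(\min\{n,(\lambda\varepsilon)^{-1}\}(\lambda\varepsilon)^{-2}\big)$ evaluations.

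## 1 Introduction

A kernel method sees its inputs only through their Gram matrix, so the number of kernel evaluations is a basic measure of its cost. Cesa-Bianchi et al. [3] and Fernández et al. [6] prove lower bounds on this number when every evaluation is exact. However, exact evaluation is often unavailable. A quantum kernel is accessed through measurements, each of which returns one random bit [7, 12]. A kernel defined by an intractable integral is accessed through Monte Carlo samples [13].

Noise changes the problem in two ways. First, the learner must decide how to spread repeated evaluations over the entries, and it may do so adaptively. Second, the noise is still present after training. An accurate predictor with large coefficients can be very expensive to evaluate on a new input.

Existing analyses give upper bounds for particular algorithms. For the squared loss, roughly $\varepsilon^{-4}$ evaluations suffice to compete with a ball of the reproducing kernel Hilbert space [13]. For SVMs, $O(\min\{n^2\zeta^{-6},\zeta^{-10}\})$ evaluations suffice to approximate the decision function within $\zeta$, under an empirically motivated assumption [7]. To our knowledge, the optimal number was not known for either problem.

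We answer both questions in the black-box model of [3], with each entry replaced by an unbiased random sign. Our contributions are the following.

1. In Section 3, we propose **S**elf-**D**istilled **K**ernel **R**egression (**SD-KR**) and bound its risk in terms of the sample size, the training budget and the prediction budget.
2. In the same section, we prove a matching lower bound, up to a logarithm that matters only when one prediction costs nearly as much as training or more. It allows adaptive queries and arbitrary prediction rules.
3. In Section 4, we determine the cost of SVM training up to absolute constants. For fixed regularization, this improves the bound of [7] to $\min\{n\zeta^{-4},\zeta^{-6}\}$ and removes its assumption.

## 2 Related Work

**Query Complexity with Exact Kernels.** Cesa-Bianchi et al. [3] introduce the model in which labels are free and Gram entries are counted. They note that subsampling trains an SVM with $O((\lambda\varepsilon)^{-2})$ exact entries. Fernández et al. [6] give nearly tight bounds for approximating the coefficients of kernel ridge regression. Both lower bounds hide large entries in a sparse matrix, whereas ours hide small perturbations under the noise. From [3] we borrow the device of using two scales, which prevents a rescaled sum of all examples from being a good predictor.

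**Learning with Noisy Kernels.** Random rounding of Gram matrices and sampling of kernel expansions go back to Achlioptas et al. [1]. Cesa-Bianchi et al. [4] study the related problem of noisy inputs. The closest algorithmic work is that of Livni et al. [13], who run online gradient descent with sampled predictions while controlling the $\ell_1$ norm of the coefficients. Our first stage follows this approach. Their guarantee needs no source or capacity condition, and it does not improve under one.

For quantum kernels, upper bounds with finitely many measurements appear in [7, 12, 21]. Thanasilp et al. [20] show that exponentially concentrated kernels make measurements uninformative. Random features [18] share their randomness across entries and thus form a stronger access model. Table 1 summarizes the comparison.

*Table 1: Guarantees with noisy kernel evaluations. The SVM rows fix $\lambda$.*

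| Method | Task | Guarantee | Lower bound |
|---|---|---|---|
| Livni et al. [13] | regression | risk $\tilde O(S^{-1/4})$ | |
| SD-KR (ours) | regression | risk $O(S^{-2r/(2r+s+2)}+b^{-r})$ for large $n$ | ✓ |
| Gentinetta et al. [7] | SVM | $O(\min\{n^2\zeta^{-6},\zeta^{-10}\})$ queries | |
| Section 4 (ours) | SVM | $O(\min\{n\zeta^{-4},\zeta^{-6}\})$ queries | ✓ (RKHS norm) |

**Distillation in Kernel Regression.** Distillation fits a model to the outputs of another model [9]. Mobahi et al. [14] show that repeating it in a Hilbert space strengthens regularization. Park et al. [16] show that refitting kernel regressors on unlabeled inputs can preserve a nearly minimax rate. We use such refitting to reduce the $\ell_1$ norm of the coefficients, and we prove the estimates that we need directly.

## 3 SD-KR: Kernel Regression from Noisy Evaluations

This section determines the minimax risk of regression under budgets on noisy kernel evaluations.

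### 3.1 Preliminaries

Let $k$ be a measurable kernel on $\mathcal X$ with $k(x,x)\le1$, separable reproducing kernel Hilbert space (RKHS) $\mathbb H$, and feature map $\phi$. Let $(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d. from $\rho$, and set $f^*(x)=\mathbb E[y\mid x]$. We write $\|\cdot\|_\rho$ for the $L^2$ norm under the input distribution and $L$ for the integral operator of $k$ on this space. We also set
$$T=\mathbb E[\phi(x)\otimes\phi(x)],\qquad \mathcal N(\lambda)=\operatorname{tr}\big(T(T+\lambda I)^{-1}\big).$$

A **query** to a pair $(x,x')$ returns a fresh random sign with mean $k(x,x')$. Any unbiased estimate in $[-1,1]$ can be randomly rounded to such a sign, so our upper bounds cover all such estimates.

An **$(n,S,b)$-learner** sees the labels and accesses the inputs only through queries. It first makes at most $S$ adaptive queries among $x_1,\dots,x_n$. An independent test input $X$ is then drawn. The learner makes at most $b$ further adaptive queries among $x_1,\dots,x_n,X$ and outputs any number $\hat y$. Its excess risk is $\mathbb E(\hat y-f^*(X))^2$.

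#### 3.1.1 Evaluating a Kernel Expansion

For $f=\sum_i\alpha_i\phi(x_i)$, the routine $\mathrm{Eval}(f,x,m)$ averages $m$ independent copies of the following estimate: draw $i$ with probability $|\alpha_i|/\|\alpha\|_1$, query $(x_i,x)$, and multiply the answer by $\operatorname{sign}(\alpha_i)\|\alpha\|_1$. It returns $0$ if $\alpha=0$. Then
$$\mathbb E\,\mathrm{Eval}(f,x,m)=f(x),\qquad \operatorname{Var}\mathrm{Eval}(f,x,m)\le\|\alpha\|_1^2/m.\tag{1}$$

### 3.2 SD-KR Algorithm

SD-KR first fits a model to the labels. It then fits a fixed number of further models, each to noisy evaluations of its predecessor. The exponents $r$ and $s$ are defined in Section 3.3.

> **Algorithm 1: SD-KR**
>
> **Hyperparameters:** $\lambda\in(0,1]$, $\eta=1/4$, $\gamma=(2r+s-1)/2$, $G=\lceil 2r/\gamma\rceil$.
>
> For each stage $j=0,\dots,G$:
>
> 1. If $j=0$, set $K=\lceil\lambda^{-1-2\gamma}\rceil$ and $m=\lceil4\lambda^{-2}\rceil$. Otherwise set $K=\lceil\lambda^{-1-\gamma}\rceil$ and $m=\lceil4\lambda^{-2-\gamma}\rceil$.
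> 2. Set $f_0=0$. For $t=0,\dots,3K-1$, take an unused example $(x,y)$. Let $\tilde y=y$ if $j=0$, and $\tilde y=\mathrm{Eval}(f^{(j-1)},x,m)$ otherwise. Update
> $$f_{t+1}=(1-\eta\lambda)f_t+\eta\big(\tilde y-\mathrm{Eval}(f_t,x,m)\big)\phi(x).$$
> 3. Set $f^{(j)}=\frac1K\sum_{t=2K}^{3K-1}f_t$.
>
> **Prediction:** $\hat y=\mathrm{Eval}(f^{(G)},X,b)$.

### 3.3 Theoretical Results

We use the usual conditions on the noise, the kernel and the target, with constants normalized to one.

**Assumption 3.1.** $\operatorname{Var}(y\mid x)\le1$ for all $x$.

**Assumption 3.2.** $\mathcal N(\lambda)\le\lambda^{-s}$ for all $\lambda>0$, where $s\in(0,1]$.

**Assumption 3.3.** $f^*=L^rg$ with $\|g\|_\rho\le1$, where $r\in(0,1]$.

- Assumption 3.1 holds for labels in $[-1,1]$.
- Assumption 3.2 always holds with $s=1$. A smaller $s$ means faster eigenvalue decay.
- Assumption 3.3 with $r=1/2$ places $f^*$ in the unit ball of $\mathbb H$.

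Let $\mathcal R(n,S,b)$ be the infimum, over $(n,S,b)$-learners, of the worst excess risk over all $(\mathcal X,k,\rho)$ satisfying these assumptions.

**Theorem 3.4.** *Suppose that $2r+s>1$ and $2r\ge s$, which holds in particular for all $r\in[\frac12,1]$. There are $c,C>0$, depending only on $r$ and $s$, such that for all integers $n,S,b\ge1$,*
$$\mathcal R(n,S,b)\le C\Big(n^{-\frac{2r}{2r+s}}+(S+b)^{-\frac{2r}{2r+s+2}}+b^{-r}\Big),\tag{2}$$
$$\mathcal R(n,S,b)\ge c\Big(n^{-\frac{2r}{2r+s}}+\big(S+b\log(2n)\big)^{-\frac{2r}{2r+s+2}}+b^{-r}\Big).\tag{3}$$

The proof is in Appendix A. The first term is the classical rate with exact kernels [2]. Thus, in the range $b\log(2n)\le S$, the classical rate is attainable if and only if
$$b\gtrsim n^{\frac{2}{2r+s}}\qquad\text{and}\qquad S\gtrsim n^{1+\frac{2}{2r+s}}.$$
When $2r+s<2$, the number of queries must exceed the number of Gram entries by a polynomial factor. When $2r+s>2$, most entries never need to be queried.

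For $r=\frac12$ and $s=1$, the training term is $S^{-1/4}$, so the exponent of [13] is optimal in our model. For every other pair with $r\ge\frac12$, SD-KR has a strictly better exponent.

#### 3.3.1 Proof Sketch of Theorem 3.4 and Comments

Within one stage, the error of Eval acts as additional label noise. Its variance depends on the coefficients, which in turn depend on earlier errors. A Lyapunov function controls this feedback. It shows that labels of variance $v$ produce coefficients with $\lambda^2\|\alpha\|_1^2\lesssim v+\lambda^{2r}$ in expectation (Appendix A.2).

Stage $0$ is already accurate, but it has $v\asymp1$. Our bound for that stage alone would call for $\lambda^{-2-2r}$ queries per prediction. Each later stage spends the same training budget on fewer, more precise labels. This multiplies $v$ by about $\lambda^\gamma$ and preserves the risk up to a constant. After $G$ stages, $\lambda^{-2}$ queries per prediction suffice (Appendix A.3).

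For the lower bound, we generate the labels first and the inputs second. The unknown target then appears only as a small displacement of the inputs, and each query carries little Fisher information about it. Queries involving $X$ need more care, since they can estimate $(Lf^*)(X)$ cheaply. We use two eigenvalue scales to find a perturbation that changes $f^*(X)$ while barely changing any Gram entry (Appendix A.4).

## 4 SVM Training from Noisy Evaluations

We now turn to the optimization setting of [3]. Given any $n$ examples with $y_i\in\{\pm1\}$ and $\|\phi(x_i)\|_{\mathbb H}\le1$, let
$$F(f)=\frac1n\sum_{i=1}^n\big(1-y_if(x_i)\big)_++\frac\lambda2\|f\|_{\mathbb H}^2,$$
and let $f_\star$ be its minimizer. An algorithm sees the labels, makes adaptive queries, and returns the coefficients of $\hat f=\sum_i\alpha_i\phi(x_i)$. Let $S^*(n,\lambda,\varepsilon)$ be the least budget with which some algorithm guarantees $\mathbb EF(\hat f)-F(f_\star)\le\varepsilon$ on every dataset.

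**Theorem 4.1.** *For $n\ge16$, $0<\lambda\le1/32$ and $0<\varepsilon\le2^{-21}$,*
$$S^*(n,\lambda,\varepsilon)=\Theta\left(\frac{\min\{n,(\lambda\varepsilon)^{-1}\}}{(\lambda\varepsilon)^2}\right)$$
*with absolute constants. The same expression with $\varepsilon=\lambda\zeta^2/2$ is the optimal budget for the guarantee $\mathbb E\|\hat f-f_\star\|_{\mathbb H}^2\le\zeta^2$.*

The proof is in Appendix B. Since $\sup_x|f(x)|\le\|f\|_{\mathbb H}$, the second guarantee controls the decision function uniformly, which gives the comparison with [7] in Table 1. For large $n$, the theorem also shows that noise costs at least a factor of order $1/(\lambda\varepsilon)$ over exact evaluation.

The upper bounds adapt standard stochastic gradient methods [11, 15, 19]. The main new part is the lower bound, which shows that no adaptive allocation of queries improves on them in the worst case.

## 5 Conclusions

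We determined the cost of learning from noisy kernel evaluations for regression and for SVMs. For regression, the sample size, the training budget and the prediction budget each contribute one term to the minimax risk, and self-distillation attains all three together. For SVMs, the optimal budget is attained by the better of a primal and a dual method. Appendix C discusses the limits of these results.

## A Details on Section 3

### A.1 Basic Notions

In this appendix, $\lesssim$ hides constants that depend only on $r$ and $s$. For $h\in L^2$, let
$$h_\lambda=(T+\lambda I)^{-1}\mathbb E[h(x)\phi(x)]\in\mathbb H.$$
The definition and the spectral theorem give
$$\mathbb E[(h-h_\lambda)(x)\phi(x)]=\lambda h_\lambda,\qquad h-h_\lambda=\lambda(L+\lambda I)^{-1}h,\qquad \lambda\|h_\lambda\|_{\mathbb H}^2\le\tfrac14\|h\|_\rho^2.\tag{4}$$
Assumption 3.3 gives $\|f^*\|_\rho\le1$. Since $\lambda\mu^r/(\mu+\lambda)\le\lambda^r$ for $\mu\ge0$, it also gives
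$$\|h-h_\lambda\|_\rho\le\|h-f^*\|_\rho+\lambda^r.\tag{5}$$
Finally, for random signs with means $u$ and $u'$, comparison with the $\chi^2$ divergence gives
$$\mathrm{KL}(u\,\|\,u')\le\frac{(u-u')^2}{1-u'^2}.\tag{6}$$

### A.2 Analysis of One Stage

**Lemma A.1.** *Consider one stage with $\lambda\le1$, $K\ge1/\lambda$ and $m\ge4/\lambda^2$. Suppose that, given the past and the current input $x$, the label $\tilde y$ has mean $h(x)$ and variance at most $v$. Set*
$$A=\|h-h_\lambda\|_\rho^2,\qquad B=A+e^{-\lambda K/8}\big(\|h\|_\rho^2+v\big).$$
*Then the output $\bar f$ and its coefficient vector $\bar\alpha$ satisfy*
$$\mathbb E\|\bar f-h\|_\rho^2\lesssim B+\frac{v\,\mathcal N(\lambda)}K,\qquad \lambda^2\,\mathbb E\|\bar\alpha\|_1^2\le6(B+v).$$

*Proof.* The proof has three parts.

**Part 1: recurrence relation.** Let $x_t$ be the input at step $t$, and let $\alpha_t$ be the coefficient vector of $f_t$. Put
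$$\phi_t=\phi(x_t),\quad e_t=f_t-h_\lambda,\quad c_t=\lambda\|\alpha_t\|_1,\quad M_t=\phi_t\otimes\phi_t+\lambda I,\quad M=T+\lambda I.$$
The residual used in the update is
$$R_t=(h-h_\lambda)(x_t)-e_t(x_t)+\nu_t,$$
where $\nu_t$ is the label noise minus the error of $\mathrm{Eval}(f_t,x_t,m)$. Given the past and $x_t$, these two errors are independent and centered. By (1), $\nu_t$ has conditional variance at most $v+c_t^2/4$.

Let $\xi_t=(h-h_\lambda)(x_t)\phi_t-\lambda h_\lambda$. It is centered by (4), and $\mathbb E\|\xi_t\|_{\mathbb H}^2\le A$. The update becomes
$$e_{t+1}=(I-\eta M_t)e_t+\eta\xi_t+\eta\nu_t\phi_t.\tag{7}$$

Consider any adapted recursion $z_{t+1}=(I-\eta M_t)z_t+\eta\omega_t$ in which $\omega_t$ is centered given the past. Since $M_t^2\preceq2M_t$,
$$\mathbb E\|M_tz_t-\omega_t\|_{\mathbb H}^2\le4\,\mathbb E\langle z_t,Mz_t\rangle+2\,\mathbb E\|\omega_t\|_{\mathbb H}^2.$$
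Expanding the square and using $\eta=1/4$ yields
$$\mathbb E\|z_{t+1}\|_{\mathbb H}^2\le\mathbb E\|z_t\|_{\mathbb H}^2-\eta\,\mathbb E\langle z_t,Mz_t\rangle+\tfrac\eta2\,\mathbb E\|\omega_t\|_{\mathbb H}^2.\tag{8}$$

**Part 2: the coefficients.** Let $U_t=\lambda\mathbb E\|e_t\|_{\mathbb H}^2$, $D_t=\mathbb E\|e_t\|_\rho^2$ and $C_t=\mathbb Ec_t^2$. The terms $\xi_t$ and $\nu_t\phi_t$ are uncorrelated, so applying (8) to (7) gives
$$U_{t+1}\le(1-\eta\lambda)U_t-\eta\lambda D_t+\tfrac{\eta\lambda}2\big(A+v+C_t/4\big).$$
Moreover, $c_{t+1}=(1-\eta\lambda)c_t+\eta\lambda|R_t|$. By convexity,
$$C_{t+1}\le(1-\eta\lambda)C_t+\eta\lambda\big(2A+2D_t+v+C_t/4\big).$$
In $\Phi_t=2U_t+C_t$ the terms $D_t$ cancel, and we obtain
$$\Phi_{t+1}\le(1-\eta\lambda/2)\Phi_t+\eta\lambda(3A+2v).$$
By (4), $\Phi_0\le\|h\|_\rho^2$. Hence
$$\Phi_t\le e^{-\lambda t/8}\|h\|_\rho^2+6A+4v\le6(B+v)\qquad(t\ge K).\tag{9}$$
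The bound on $\bar\alpha$ follows by convexity. Since $x_t$ is independent of $c_t$, we also get
$$\mathbb E[\nu_t^2\,\phi_t\otimes\phi_t]\preceq VT\quad(t\ge K),\qquad V:=3(B+v).\tag{10}$$

**Part 3: the risk.** We use the bias–variance splitting and covariance bound familiar from averaged stochastic gradient descent [5, 10]. For $t\ge K$, write $e_t=p_t+q_t$, where $p_K=0$, $q_K=e_K$ and
$$p_{t+1}=(I-\eta M_t)p_t+\eta\nu_t\phi_t,\qquad q_{t+1}=(I-\eta M_t)q_t+\eta\xi_t.$$
Bars denote averages over $2K\le t<3K$.

By (8) and (9),
$$\lambda\mathbb E\|q_{2K}\|_{\mathbb H}^2\le3e^{-\lambda K/4}(B+v)+A/2\le7B.$$
Summing (8) over the last $K$ steps and using $\lambda K\ge1$ gives
$$\mathbb E\|\bar q\|_\rho^2\le\frac1K\sum_{t=2K}^{3K-1}\mathbb E\langle q_t,Mq_t\rangle\le\frac{7B}{\eta\lambda K}+\frac A2\le29B.$$

Next let $\Sigma_t=\mathbb E[p_t\otimes p_t]$. We claim that $\Sigma_t\preceq\eta VI$. This holds at $t=K$. If it holds at $t$, then (10) and $(I-\eta M_t)^2\preceq I-\eta M_t$ give
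$$\Sigma_{t+1}\preceq\eta V(I-\eta M)+\eta^2VT\preceq\eta VI.$$

Now write $p_{t+1}=(I-\eta M)p_t+\eta\chi_t$, where $\chi_t=\nu_t\phi_t-(\phi_t\otimes\phi_t-T)p_t$. The $\chi_t$ are martingale differences, and
$$\mathbb E[\chi_t\otimes\chi_t]\preceq VT+\mathbb E\big[\langle\phi_t,\Sigma_t\phi_t\rangle\,\phi_t\otimes\phi_t\big]\preceq2VT.$$
Unrolling the recursion gives $\bar p=\sum_{i=K}^{3K-2}P_i\chi_i$ with
$$P_i=\frac\eta K\sum_{t=\max\{2K,i+1\}}^{3K-1}(I-\eta M)^{t-1-i}.$$
Each $P_i$ is a function of $T$ with $0\preceq P_i\preceq M^{-1}/K$. Therefore
$$\mathbb E\|\bar p\|_\rho^2\le2K\cdot\frac{2V\operatorname{tr}(T^2M^{-2})}{K^2}\le\frac{4V\mathcal N(\lambda)}K.$$
The lemma follows from $\bar f-h=\bar p+\bar q+(h_\lambda-h)$ and $\mathcal N(\lambda)\le1/\lambda\le K$. ∎

### A.3 Proof of the Upper Bound (2)

Let $\Delta_j=\mathbb E\|f^{(j)}-f^*\|_\rho^2$ and $W_j=\lambda^2\mathbb E\|\alpha^{(j)}\|_1^2$, where $\alpha^{(j)}$ is the coefficient vector of $f^{(j)}$. Recall that $1+2\gamma=2r+s$. In every stage $\lambda K\ge\lambda^{-\gamma}$, so $e^{-\lambda K/8}\lesssim\lambda^{2r}$.

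For stage $0$, apply Lemma A.1 with $h=f^*$ and $v=1$. By (5) and Assumption 3.2,
$$\Delta_0\lesssim\lambda^{2r}+\lambda^{1+2\gamma-s}\lesssim\lambda^{2r},\qquad W_0\lesssim1.$$

For $j\ge1$, condition on the earlier stages and apply the lemma with $h=f^{(j-1)}$ and $v=\|\alpha^{(j-1)}\|_1^2/m$. Then $\mathbb Ev\le\lambda^\gamma W_{j-1}$. By (5),
$$\mathbb EB\lesssim\Delta_{j-1}+\lambda^{2r}(1+W_{j-1}).$$
Since $\mathcal N(\lambda)/K\le\lambda^{2r-\gamma}$, we obtain
$$\Delta_j\lesssim\Delta_{j-1}+\lambda^{2r}(1+W_{j-1}),$$
$$W_j\lesssim\Delta_{j-1}+\lambda^{2r}(1+W_{j-1})+\lambda^\gamma W_{j-1}.$$
The number of stages depends only on $r$ and $s$. Induction therefore gives $\Delta_j\lesssim\lambda^{2r}$ and $W_j\lesssim\lambda^{2r}+\lambda^{j\gamma}$ for $j\le G$. In particular, $W_G\lesssim\lambda^{2r}$. By (1),
$$\mathbb E(\hat y-f^*(X))^2\le\Delta_G+\frac{W_G}{\lambda^2b}\lesssim\lambda^{2r}\Big(1+\frac1{\lambda^2b}\Big).$$

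The algorithm uses $O(\lambda^{-(2r+s)})$ examples and $O(\lambda^{-(2r+s+2)})$ training queries. Choose
$$\lambda=C_0\max\big\{n^{-1/(2r+s)},\,S^{-1/(2r+s+2)},\,b^{-1/2}\big\},$$
with $C_0=C_0(r,s)\ge1$ large enough to meet both limits. If $\lambda>1$, predict $0$ instead, which has risk at most $1$. This proves (2) with $S$ in place of $S+b$, which suffices when $b<2S$.

When $b\ge2S$, run the training after $X$ is drawn, with $\lfloor b/2\rfloor$ queries, and use the remaining queries for Eval. ∎

### A.4 Proof of the Lower Bound (3)

It suffices to prove each of the three terms separately.

#### A.4.1 A Family of Problems

Let $d\ge2$ be even, and let the input be uniform on $[-1,1]^d$. Set
$$a=\tfrac14d^{-1/s},\qquad \omega=\tfrac1{12}d^{-r/s-1/2},\qquad k(x,x')=\sum_{c=1}^da_cx_cx'_c,$$
where $a_c=a$ for odd $c$ and $a_c=2a$ for even $c$. For $\theta\in[-\omega,\omega]^d$, let $y$ be a sign with mean $f^*(x)=\langle\theta,x\rangle$. Since $2r\ge s$, we have $\omega\le1/(12d)$, so this is well defined. Also $|k|\le1/2$.

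The nonzero eigenvalues of $L$ are $a_c/3\le d^{-1/s}$. Assumption 3.2 follows from $\mu/(\mu+\lambda)\le(\mu/\lambda)^s$. Assumption 3.3 follows from
$$\|L^{-r}f^*\|_\rho^2\le(a/3)^{-2r}d\omega^2/3\le1.$$

We draw $\theta$ from the product prior $\Pi$ whose factors have density $\omega^{-1}\cos^2(\pi\theta_c/(2\omega))$. Each factor has Fisher information $\pi^2/\omega^2$. Given the test input $X$, define a direction $z$ by
$$z_c=X_c\quad(c\text{ odd}),\qquad z_c=-X_c/2\quad(c\text{ even}).$$
Then $\mathbb E\langle z,X\rangle=d/12$ and $a_cz_c=(-1)^{c-1}aX_c$.

We use the following form of the van Trees inequality [8].

**Lemma A.2.** *Let $Z$ be independent of $\theta$ and include $X$. Let $o_1,\dots,o_N$ be signs whose conditional means $m_t(\theta;Z,o_{<t})\in[-\frac12,\frac12]$ are continuously differentiable in $\theta$. Then every $\hat y=\hat y(Z,o)$ satisfies*
$$\mathbb E(\hat y-\langle\theta,X\rangle)^2\ge\frac{(d/12)^2}{4d/\omega^2+2\sum_t\mathbb E\langle z,\nabla_\theta m_t\rangle^2}.$$

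*Proof.* Given $Z$, the joint density of $(\theta,o)$ is $\Pi(\theta)\prod_t(1+o_tm_t)/2$. It vanishes on the boundary of the parameter cube. Its logarithmic derivative along $z$ is
$$\Lambda=\langle z,\nabla\log\Pi(\theta)\rangle+\sum_t\frac{o_t\langle z,\nabla m_t\rangle}{1+o_tm_t}.$$
Integration by parts gives $\mathbb E[(\hat y-\langle\theta,X\rangle)\Lambda\mid Z]=\langle z,X\rangle$.

Given $(\theta,Z,o_{<t})$, the $t$th summand has mean zero and second moment $\langle z,\nabla m_t\rangle^2/(1-m_t^2)$. Thus all terms of $\Lambda$ are orthogonal. The prior term has second moment $\pi^2\mathbb E\|z\|^2/\omega^2\le4d/\omega^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

#### A.4.2 Generating Inputs from Labels

For every $\theta$, the label is a uniform sign. Given $y$, the input has density $1+\langle\vartheta,x\rangle$ with respect to the uniform law, where $\vartheta=y\theta$. We generate it with the Rosenblatt transform [17].

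Let $U$ be uniform on $[-1,1]^d$ and let $q_0=1$. For $c=1,\dots,d$, define $\kappa_c$, $x_c\in[-1,1]$ and $q_c$ by
$$\kappa_c=\frac{\vartheta_c}{q_{c-1}},\qquad x_c+\frac{\kappa_c}2(x_c^2-1)=U_c,\qquad q_c=q_{c-1}+\vartheta_cx_c.$$
Here $q_c\in[\frac{11}{12},\frac{13}{12}]$ and $|\kappa_c|\le1/(11d)$, so $x_c$ is unique and smooth in $\vartheta$. Given $U_{<c}$, the coordinate $x_c$ has density $1+\kappa_cx_c=q_c/q_{c-1}$ with respect to the uniform law. The product of these densities is $q_d=1+\langle\vartheta,x\rangle$, as required.

**Lemma A.3.** *The Jacobian $J_{cj}=\partial x_c/\partial\vartheta_j$ is lower triangular and satisfies*
$$0\le J_{cc}\le1,\qquad |J_{cj}|\le\frac1d\quad(j<c),\qquad \mathbb E[J_{cc}\mid\vartheta,U_{<c}]=\frac1{3q_{c-1}}.$$

*Proof.* Implicit differentiation gives $J_{cc}=(1-x_c^2)/(2q_c)$ and, for $j<c$,
$$J_{cj}=-J_{cc}\,\kappa_c\Big(x_j+\sum_{l=j}^{c-1}\vartheta_lJ_{lj}\Big).$$
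By induction on $c$, the bracket has absolute value at most $13/12$, which gives $|J_{cj}|\le1/d$. Integrating $J_{cc}$ against the density $q_c/q_{c-1}$ gives the last identity. ∎

#### A.4.3 The Training Budget

Generate each training input from its own pair $(U,y)$ as above. Let $Z$ consist of all these pairs, the test input $X$ and the learner's random seed. Then $Z$ is independent of $\theta$. For each pair $e$ of inputs, the Gram entry $K_e$ is a smooth function of $\theta$ given $Z$. Set $D_e=\langle z,\nabla_\theta K_e\rangle$.

**Lemma A.4.** *If $e$ is a pair of training inputs, then $\|\nabla_\theta K_e\|_\infty\le8a$. Moreover, over all pairs,*
$$\mathbb E\max_eD_e^2\lesssim a^2d\log(2n).$$

*Proof.* By Lemma A.3, each column of $J$ has $\ell_1$ norm at most $2$. Since $a_c\le2a$, the product rule gives the first claim. For such a pair, condition on $\theta$ and the training data. Then $D_e$ is a sum of $d$ independent centered terms, each bounded by $8a$. For the pair $(X,X)$, we have $D_e=0$.

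It remains to consider $e=(x,X)$, where $x$ is a training input with label $y$. With $\epsilon_c=(-1)^{c-1}$, we decompose $yD_e=\sum_ca_cX_c\sum_{j\le c}J_{cj}z_j$ as
$$\begin{aligned}
yD_e={}&\sum_c\Big[a_cX_c\sum_{j<c}J_{cj}z_j+a\epsilon_cJ_{cc}\big(X_c^2-\tfrac13\big)\Big]\\
&+\frac a3\sum_c\epsilon_c\Big(J_{cc}-\frac1{3q_{c-1}}\Big)+\frac a9\sum_c\frac{\epsilon_c}{q_{c-1}}.
\end{aligned}$$
Given $\theta$ and the training data, the first term is a martingale in $X_1,\dots,X_d$ with increments bounded by $3a$. Given $(\theta,y)$, the second is a martingale in $U_1,\dots,U_d$ with increments bounded by $a$. Pairing consecutive summands and using $|q_c-q_{c-1}|\le1/(12d)$ bounds the third by $a$ in absolute value.

The Azuma–Hoeffding inequality now gives an absolute constant $C_1$ such that
$$\mathbb P\big(|D_e|>C_1a\sqrt{du}\big)\le4e^{-u}$$
for every $e$ and every $u\ge1$. Take a union bound over at most $(n+1)^2$ pairs and integrate the tail. ∎

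We may assume that the learner makes exactly $S+b$ queries. Its $t$th pair $e_t$ is a function of $Z$ and the earlier answers, so Lemma A.2 applies with $m_t=K_{e_t}$.

For $t\le S$, the vector $\nabla_\theta K_{e_t}$ is independent of $X$, and hence $\mathbb ED_{e_t}^2\le64a^2d$. For the last $b$ queries, we use the maximum in Lemma A.4. With $Q=S+b\log(2n)$, the Bayes risk is at least a constant times
$$\frac{d^2}{d/\omega^2+a^2dQ}\gtrsim\frac1{d^{2r/s}+Qd^{-(s+2)/s}}.$$
Let $d$ be the smallest even integer that is at least $Q^{s/(2r+s+2)}$. This gives $\mathcal R\gtrsim Q^{-2r/(2r+s+2)}$.

#### A.4.4 The Sample Size

Use the same family, but reveal all inputs to the learner, who can then simulate the queries. Let $Z$ consist of the inputs and the seed, and let the signs in Lemma A.2 be the $n$ labels. Their means are $\langle\theta,x_i\rangle$, and $\mathbb E\langle z,x_i\rangle^2\le d$. The Bayes risk is therefore $\gtrsim(d^{2r/s}+n/d)^{-1}$. Taking an even $d\asymp n^{s/(2r+s)}$ gives $\mathcal R\gtrsim n^{-2r/(2r+s)}$.

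#### A.4.5 The Prediction Budget

Let $x$ be a uniform sign, and set $a=1/(4\sqrt b)$, $k(x,x')=axx'$ and $y=a^rx$. All three assumptions hold.

Condition on the training data, the training answers and the seed. By (6) and the chain rule, the divergence between the last $b$ answers under $X=1$ and under $X=-1$ is at most $4a^2b/(1-a^2)\le4/15$. By Pinsker's inequality, their total variation distance is below $1/2$. Thus $\hat yX\le0$ with probability at least $1/4$, and $\mathcal R\ge a^{2r}/4\gtrsim b^{-r}$.

This completes the proof of Theorem 3.4. ∎

## B Details on Section 4

Write $\phi_i=\phi(x_i)$. Strong convexity gives
$$F(f)-F(f_\star)\ge\tfrac\lambda2\|f-f_\star\|_{\mathbb H}^2.\tag{11}$$
It therefore suffices to prove the upper bound for the objective error and the lower bound for the distance.

### B.1 Dual Method

For $u\in[0,1]^n$, define
$$\mathcal L(f,u)=\frac\lambda2\|f\|_{\mathbb H}^2+\frac1n\sum_iu_i\big(1-y_if(x_i)\big),\qquad f[u]=\frac1{\lambda n}\sum_iu_iy_i\phi_i.$$
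Then $F(f)=\max_u\mathcal L(f,u)$, and $f[u]$ minimizes $\mathcal L(\cdot,u)$. Hence $\mathcal L(f[u],u)\le F(f_\star)$.

Start from $u^1=0$. At step $t=1,\dots,S$, draw $i$ and $j$ independently and uniformly, and query $(x_i,x_j)$ to obtain $o$. With $e_i$ the $i$th coordinate vector, set
$$g_t=\big(1-y_iy_ju^t_jo/\lambda\big)e_i,\qquad u^{t+1}=\operatorname{proj}_{[0,1]^n}\Big(u^t+\tfrac\lambda2\sqrt{n/S}\,g_t\Big).$$
Return $\hat f=\frac1S\sum_tf[u^t]$.

We have $\|g_t\|\le2/\lambda$, and the conditional mean $\bar g_t$ of $g_t$ is the gradient of the affine function $\mathcal L(f[u^t],\cdot)$. By convexity in $f$,
$$F(\hat f)-F(f_\star)\le\frac1S\max_u\sum_t\langle\bar g_t,u-u^t\rangle.$$
Telescoping $\|u^t-u\|^2$ gives $\max_u\sum_t\langle g_t,u-u^t\rangle\le2\sqrt{nS}/\lambda$. Since the $\bar g_t-g_t$ are martingale differences,
$$\mathbb E\max_u\sum_t\langle\bar g_t-g_t,u-u^t\rangle\le\sqrt n\,\mathbb E\Big\|\sum_t(\bar g_t-g_t)\Big\|\le\frac{2\sqrt{nS}}\lambda.$$
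The expected error is thus at most $4\sqrt{n/S}/\lambda$, and $S=\lceil16n/(\lambda\varepsilon)^2\rceil$ suffices.

### B.2 Primal Method

We run Pegasos [19] with the weights of [11] and with estimated margins. Start from $f_1=0$. At step $t=1,\dots,K$, draw $i$ uniformly and set
$$\hat p=\mathrm{Eval}(f_t,x_i,m),\quad u=\mathbf 1\{y_i\hat p<1\},\quad g_t=\lambda f_t-uy_i\phi_i,\quad f_{t+1}=f_t-\frac{2g_t}{\lambda(t+1)}.$$
By induction, the coefficients have $\ell_1$ norm at most $1/\lambda$. Hence $\|g_t\|_{\mathbb H}\le2$, and (1) gives $\mathbb E|\hat p-f_t(x_i)|\le1/(\lambda\sqrt m)$.

The affine function $f\mapsto u(1-y_if(x_i))$ lies below the $i$th hinge loss. At $f_t$, it is within $|\hat p-f_t(x_i)|$ of that loss. With $\delta_t=\mathbb E\|f_t-f_\star\|_{\mathbb H}^2$, it follows that
$$\begin{aligned}
\mathbb EF(f_t)-F(f_\star)&\le\mathbb E\langle g_t,f_t-f_\star\rangle-\frac\lambda2\delta_t+\frac1{\lambda\sqrt m}\\
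&\le\frac{\lambda(t-1)}4\delta_t-\frac{\lambda(t+1)}4\delta_{t+1}+\frac4{\lambda(t+1)}+\frac1{\lambda\sqrt m}.
\end{aligned}$$
Multiply by $t$ and sum. The average of the iterates with weights proportional to $t$ then has expected error at most
$$\frac8{\lambda(K+1)}+\frac1{\lambda\sqrt m}.$$
Taking $K=\lceil16/(\lambda\varepsilon)\rceil$ and $m=\lceil4/(\lambda\varepsilon)^2\rceil$ uses $O((\lambda\varepsilon)^{-3})$ queries. Together with Appendix B.1, this proves the upper bound.

### B.3 Lower Bound

#### B.3.1 The Datasets

Let $h=2^{15}\varepsilon$. Let $d$ be the largest even integer not exceeding $\min\{n/8,\,1/(1024\lambda h)\}$. The hypotheses ensure that $d\ge2$. Set
$$p=\frac{\lfloor n/(8d)\rfloor}n\in\Big[\frac1{16d},\frac1{8d}\Big],\qquad a=\frac{8\lambda h}p\le128\lambda hd\le\frac18,\qquad \tau=\frac{5h}4.$$
Let $e_0,\dots,e_d$ be orthonormal. Let $\kappa_c=1$ for odd $c$ and $\kappa_c=3$ for even $c$. For uniform $\sigma\in\{\pm1\}^d$, put $\mu=\sum_{c=1}^d\mu_ce_c$ with $\mu_c=\kappa_c\sigma_c/(8d)$. Consider the following $8d$ examples:

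- $4d$ examples with feature $e_0/2$ and label $+1$;
- $2d$ examples with feature $e_0/2$ and label $-1$;
- for each $1\le c\le d$ and $t\in\{\pm1\}$, one example with label $+1$ and feature
$$\phi_{c,t}=\tfrac{1-\tau}2e_0+\sqrt a\,(te_c+\mu).$$

Repeat this list $\lfloor n/(8d)\rfloor$ times, so that each listed example has weight $p$. Pad the dataset with zero features labeled $+1$. Since $\|\mu\|^2=5/(64d)$, all features have squared norm at most $1/4+2a\le1/2$.

#### B.3.2 The Minimizer

We claim that
$$f_\star=2e_0+\frac h{\sqrt a}\sum_{c=1}^d\sigma_ce_c.$$
Under this predictor, the first group has margin $1$ and the second has margin $-1$. The feature $\phi_{c,t}$ has margin $1-\tau+h(t\sigma_c+1/4)$. This equals $1$ for $t=\sigma_c$ and $1-2h$ otherwise.

By the subgradient condition, it suffices to find multipliers $u_i\in[0,1]$ for the listed examples such that $\lambda f_\star=p\sum_iu_iy_i\phi_i$ and $u_i=1$ whenever the margin is below $1$.

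Give $\phi_{c,\sigma_c}$ the multiplier $u_c=\frac98-\frac{17}{80}\kappa_c\in\{\frac{73}{80},\frac{39}{80}\}$. The multipliers of the third group then sum to $17d/10$. Coordinate $c\ge1$ of $p\sum_iu_iy_i\phi_i$ is
$$p\sqrt a\,\sigma_c\Big(u_c-1+\frac{17\kappa_c}{80}\Big)=\frac{p\sqrt a\,\sigma_c}8=\frac{\lambda h\sigma_c}{\sqrt a}.$$
Coordinate $0$ equals $2\lambda$ if the first group receives the multiplier
$$\frac\lambda{pd}+\frac{2-\frac{17}{10}(1-\tau)}4.$$
Both summands lie in $[0,\frac12]$, which proves the claim.

#### B.3.3 Reduction to Testing

For any output $\hat f=\sum_i\alpha_i\phi_i$, there are numbers $\beta_1,\dots,\beta_d$ and $A$, determined by $\alpha$ without knowledge of $\sigma$, such that
$$\sqrt a\,\langle\hat f-f_\star,e_c\rangle=\beta_c+(A\kappa_c-h)\sigma_c.$$
Define the guess $\hat\sigma_c=-\operatorname{sign}(\beta_c(A\kappa_c-h))$, with $\operatorname{sign}(0)=1$. If this guess is wrong, the right side has absolute value at least $|A\kappa_c-h|$. Moreover, $\max\{|A-h|,|3A-h|\}\ge h/2$.

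Group the coordinates into the $d/2$ blocks $\{2l-1,2l\}$. Let $E_l$ be the event that both guesses in block $l$ are wrong. Then
$$\|\hat f-f_\star\|_{\mathbb H}^2\ge\frac{h^2}{4a}\sum_l\mathbf 1\{E_l\}.\tag{12}$$

We bound the probabilities of these events by an Assouad-type argument. The only Gram entries that depend on $\sigma$ are
$$\langle\phi_{c,t},\phi_{c',t'}\rangle=\tfrac{(1-\tau)^2}4+a\big(tt'\mathbf 1\{c=c'\}+t\mu_c+t'\mu_{c'}+\|\mu\|^2\big),$$
and $\|\mu\|^2$ does not depend on $\sigma$.

For each block $l$, define a reference oracle by averaging the entries over the two signs in that block. Under this oracle, the answers are independent of those signs, so $E_l$ has probability $1/4$. Each reference mean lies in $[-\frac12,\frac12]$. It differs from the true mean by at most $3a/(4d)\le96\lambda h$, and it differs only if $c$ or $c'$ belongs to block $l$.

Each query involves at most two blocks. For every $\sigma$, (6) and the chain rule therefore show that the divergences from the true transcript law to the $d/2$ reference laws sum to at most $\frac83(96\lambda h)^2S$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most
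$$96\lambda h\sqrt{8S/(3d)}.$$
This is at most $1/8$ when $S\le c_0d/(\lambda h)^2$ for a small absolute constant $c_0$. In that case, the average of $\mathbb P(E_l)$ is at least $1/8$, and (12) gives
$$\mathbb E\|\hat f-f_\star\|_{\mathbb H}^2\ge\frac{dh^2}{64a}\ge\frac h{2^{13}\lambda}=\frac{4\varepsilon}\lambda.$$

Some fixed $\sigma$ attains this bound. On that dataset, (11) gives expected objective error at least $2\varepsilon$. With $\varepsilon=\lambda\zeta^2/2$, the expected squared distance is at least $2\zeta^2$. Since $d\asymp\min\{n,(\lambda\varepsilon)^{-1}\}$, both lower bounds in Theorem 4.1 follow. ∎

## C Limitations and Future Works

**Access Model.** Our lower bounds are worst-case over black-box kernels. They do not exclude savings for a particular kernel, for learners that inspect the inputs, or for quantum algorithms with coherent access. Theorem 4.1 also requires the output to be a kernel expansion, as in [3]. We treat noise of constant variance and leave the transition to exact evaluations open.

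**Parameter Range.** Bounds (2) and (3) can differ by a logarithmic factor when $b\log(2n)>S$. They do not cover $r>1$ or $2r+s\le1$, and the lower bound needs $2r\ge s$. SD-KR uses the values of $r$ and $s$, and its constant grows as $2r+s$ approaches $1$. We have not optimized constants or tested the algorithms experimentally.
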